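# A Volume Proof of the Merhav–Ziv Converse on Statistical Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merhav and Ziv proved that a rate $R$, $l$-dimensional vector quantizer needs about $2^{Rl}$ bits of information on the source statistics in order to be nearly optimal for every bounded source. We derive their converse from a comparison of two volumes, followed by an interpolation between two densities. The proof gives the theorem with the best possible constant in its range of parameters, and it adapts to stationary ergodic sources. Its lower bound on the number of bits is asymptotically exact.

**Index Terms:** vector quantization, side information, universal lossy source coding, two-stage codes, sphere covering.

## 1 Introduction

Suppose that a vector quantizer of dimension $l$, with $M\approx 2^{Rl}$ codewords, must be selected on the basis of an $N$-bit description of the source. How long must the description be if the selected quantizer is to be nearly optimal for every source?

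Merhav and Ziv [5] showed that the critical exponent of $N$ is $R$. Their *direct* theorem, which they relate to the work of Linder, Lugosi, and Zeger [4] on training data, says that $2^{(R+\delta)l}$ bits suffice. Their main result is the *converse* theorem [5, Theorem 3]: with fewer than $2^{(R-\delta)l}$ bits, some probability density function (PDF) suffers more than twice its optimal distortion, and that optimal distortion is bounded away from zero.

Their proof, the only one known to us, builds a sphere packing and attaches a source to each $M$-subset of its centers. It estimates the optimal distortion of these sources by an entropy argument. It then shows that a good quantizer must come close to half the centers of a source, and counts the sources that one quantizer can serve.

The proof in Section 2 needs no packing, entropy, or counting of sources. It rests on the following observation. A source with $M$ equally likely values has optimal distortion zero, and the list of its values is a single point of $\mathbb R^{lM}$. A good quantizer for this source lets us approximate the point using $N$ bits to name the quantizer and $R$ bits per coordinate. If $N$ is small compared with $lM$, there is too much volume for this to be possible at every point. Section 3 applies the same observation to one period of a periodic sequence, and obtains the converse for stationary ergodic sources [5, Theorem 5].

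The ingredients have precedents. The question itself continues the work of Wyner and Ziv [10] and Hershkovits and Ziv [2]. The volume comparison is the classical sphere-covering bound of rate-distortion theory (cf. [8]). Naming a quantizer and then using it is two-stage coding [1], [4], [11], ordinarily a tool for direct theorems. The closest use of it in a converse that we know is in a later paper of Merhav and Ziv [6, Theorem 3], on finite-state machines. There, noisy codewords are concatenated into a sequence as long as the whole codebook, and a universal code is tested against the rate-distortion function. Data sets with zero optimal cost are used by Zhu et al. [12] to bound the size of sketches for clustering. That a set costs $\log M!$ fewer bits than a list is a theme of [3] and [9].

The point of the present note is that the covering bound, applied in dimension $lM$ before any noise is added, replaces the whole construction in [5]. It also loses nothing to first order in the number of bits.

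## 2 PDFs on an $l$-Dimensional Ball

Fix $R>0$ and $B>0$. Logarithms are to the base 2. Put

$$M=\lfloor 2^{Rl}\rfloor,\qquad S=\{x\in\mathbb R^l:\ \|x\|^2\le Bl\},\qquad D^*=B\,4^{-R},$$

and let $\mathcal P_l$ be the class of PDFs supported on $S$. A *quantizer* $Q$ maps each $x\in\mathbb R^l$ to a nearest point of a codebook of at most $M$ points. For $X$ with law $P$, write

$$\Delta(P,Q)=\frac1l E\|X-Q(X)\|^2,\qquad D_l(R,P)=\min_Q\Delta(P,Q). \tag{1}$$

Projecting a codeword onto $S$ does not increase its distance to any point of $S$. The minimum may therefore be restricted to codebooks in $S$, and it is attained by compactness.

As in [5], $N_l(R,\epsilon)$ is the least positive integer $N$ for which there are a map $F:\mathcal P_l\to\{0,1\}^N$ and quantizers $\{Q_b:\ b\in\{0,1\}^N\}$ with

$$\Delta(P,Q_{F(P)})\le D_l(R,P)+\epsilon\qquad\text{for all }P\in\mathcal P_l. \tag{2}$$

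All the proofs below remain valid if $\mathcal P_l$ is enlarged to contain every probability measure on $S$.

We begin with the direct part, which the converse does not use. It is the familiar rounding of an optimal codebook (see [11] and [5, eq. (5)]). Let $G$ be a smallest set that comes within $\sqrt{l\epsilon}$ of every point of $S$, and let $K=K_l(\epsilon)$ be its size. The usual maximal separated set gives $K\le(1+2\sqrt{B/\epsilon})^l$.

Given $P$, take an optimal $Q$, let $Y=E[X\mid Q(X)]\in S$, and let $Y'$ be $Y$ rounded to a nearest point of $G$. Since $X-Y$ is orthogonal to every function of $Q(X)$,

$$E\|X-Y'\|^2=E\|X-Y\|^2+E\|Y-Y'\|^2\le lD_l(R,P)+l\epsilon .$$

Any codebook containing the values of $Y'$ thus achieves (2), and there are at most $M$ such values. If $K\le M$, we use $G$ for every source. Otherwise, $F$ names one of the $\binom KM\le(eK/M)^M$ subsets of $G$ of size $M$. We have proved the following.

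**Theorem 1.** *Let $\epsilon>0$. If $K\le M$, then $N_l(R,\epsilon)=1$, and otherwise*

$$N_l(R,\epsilon)\le 1+M\log(eK/M). \tag{3}$$

*In particular, $\limsup_{l\to\infty}\frac1l\log N_l(R,\epsilon)\le R$.*

We prove the converse in a form that lets us prescribe the optimal distortion of the bad source.

**Theorem 2.** *Let $0<D<D^*$ and $0<\rho<\frac12\log(D^*/D)$, and let $l$ be sufficiently large in terms of $R,B,D,\rho$. If $N\le\rho lM$, then for any $2^N$ quantizers $\{Q_b\}$ and any $d\in(0,D]$, there is a PDF $P\in\mathcal P_l$ with*

$$D_l(R,P)=d\qquad\text{and}\qquad\Delta(P,Q_b)>D\quad\text{for every }b. \tag{4}$$

**Corollary** (Merhav and Ziv [5, Theorem 3]). *Let $0<\epsilon<D^*/2$ and $\delta>0$. If $l$ is sufficiently large and $N<2^{(R-\delta)l}$, then for any $F:\mathcal P_l\to\{0,1\}^N$ and any $2^N$ quantizers $\{Q_b\}$, some PDF $P\in\mathcal P_l$ satisfies*

$$D_l(R,P)>\epsilon\qquad\text{and}\qquad\Delta(P,Q_{F(P)})>2D_l(R,P). \tag{5}$$

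*Consequently, $\lim_{\epsilon\to0}\liminf_{l\to\infty}\frac1l\log N_l(R,\epsilon)\ge R$.*

To deduce the corollary, take $D\in(2\epsilon,D^*)$, $d=D/2$, and any admissible $\rho$. For large $l$ we have $2^{(R-\delta)l}\le\rho lM$, so (4) gives (5). Since (5) contradicts (2), it follows that $N_l(R,\epsilon)\ge2^{(R-\delta)l}$ for large $l$, and $\delta$ is arbitrary.

Three remarks compare these statements with [5].

- Some relation between $\epsilon$ and $B$ is unavoidable, because $D_l(R,P)\le B$. In [5] it enters during the proof, where $B$ is chosen larger than $72\cdot4^R\epsilon$. The corollary requires only $B>2\cdot4^R\epsilon$, and the Appendix shows that the constant 2 cannot be lowered.

- The factor 2 in (5) can be replaced by any $\kappa>1$ when $\epsilon<D^*/\kappa$. Take $D\in(\kappa\epsilon,D^*)$ and $d=D/\kappa$.

- Theorems 1 and 2 agree to first order, and not only in the exponent. We check in the Appendix that

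$$\lim_{l\to\infty}\frac{N_l(R,\epsilon)}{l\,2^{Rl}}=\frac12\log\frac B\epsilon-R\qquad\text{for }0<\epsilon<D^*. \tag{6}$$

The only estimate needed for Theorem 2 is the volume of a ball. In $\mathbb R^k$, a ball of radius $\sqrt{ka}$ has volume $(c_ka)^{k/2}$, where, by Stirling's formula,

$$c_k=\frac{\pi k}{\Gamma(1+k/2)^{2/k}}\longrightarrow2\pi e .$$

*Proof of Theorem 2.*

**Step 1: $M$ points that defeat every $Q_b$.** Put $n=lM$. Let $\mathcal C\subset\mathbb R^n$ consist of all concatenations of $M$ codewords of one and the same $Q_b$, with repetitions allowed. Then $|\mathcal C|\le2^NM^M\le2^{(\rho+R)n}$. The closed balls of radius $\sqrt{nD}$ around the points of $\mathcal C$ cover at most a fraction

$$\frac{2^{(\rho+R)n}(c_nD)^{n/2}}{(c_lB)^{n/2}}=\left(\frac{4^\rho D}{D^*}\cdot\frac{c_n}{c_l}\right)^{n/2}$$

of the volume of the product set $S^M$. For large $l$ this is less than 1, because $4^\rho D<D^*$ and $c_n/c_l\to1$. Choose an uncovered point $(u_1,\dots,u_M)\in S^M$. Since $(Q_b(u_1),\dots,Q_b(u_M))\in\mathcal C$,

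$$\frac1{lM}\sum_{i=1}^M\|u_i-Q_b(u_i)\|^2>D\qquad\text{for every }b. \tag{7}$$

It remains to produce a density and to adjust its optimal distortion.

**Step 2: two PDFs.** Let $I$ be uniform on $\{1,\dots,M\}$, and let $V$ be independent of $I$ and uniform on $S$. For $0<s<1$, the vector $(1-s)u_I+sV$ has a PDF $P_0\in\mathcal P_l$ and lies within $2s\sqrt{Bl}$ of $u_I$. The codebook $\{u_i\}$ therefore gives $D_l(R,P_0)\le4s^2B$. Distance to a codebook is continuous, so $\Delta(P_0,Q_b)$ tends to the left side of (7) as $s\to0$. There are finitely many $b$, so we can fix $s$ such that

$$D_l(R,P_0)<d\qquad\text{and}\qquad\Delta(P_0,Q_b)>D\quad\text{for every }b. \tag{8}$$

Let $P_1$ be the PDF of $V$, and put $D'=(D+D^*)/2$. Any $M$ balls of radius $\sqrt{lD'}$ cover at most a fraction $M(D'/B)^{l/2}\le(D'/D^*)^{l/2}$ of $S$. Hence, for large $l$,

$$D_l(R,P_1)\ge D'\left[1-(D'/D^*)^{l/2}\right]>D. \tag{9}$$

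**Step 3: interpolation.** Let $P_t=(1-t)P_0+tP_1$ for $0\le t\le1$. Since $\Delta(P_t,Q)$ is affine in $t$, (8) and (9) give $\Delta(P_t,Q_b)>D$ for all $t$ and $b$. For a codebook in $S$, this affine function has values in $[0,4B]$, so its slope is at most $4B$ in absolute value. Minimizing over such codebooks,

$$|D_l(R,P_t)-D_l(R,P_{t'})|\le4B|t-t'|. \tag{10}$$

Thus $D_l(R,P_t)$ is continuous in $t$. It is below $d$ at $t=0$ and above $d$ at $t=1$, so it equals $d$ for some $t$. This $P_t$ satisfies (4). □

## 3 Stationary and Ergodic Sources

We now require the bad PDF to be the $l$th order marginal of a stationary ergodic process. In [5] this calls for a packing whose points remain separated under all cyclic shifts. The volume argument uses no separation, so the shifts cost only a negligible factor in the size of $\mathcal C$.

Let $J=[-\sqrt B,\sqrt B]$. We work in the cube $J^l\subset S$, whose smaller volume changes $D^*$ to

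$$\tilde D=\frac{2}{\pi e}\,D^* .$$

**Theorem 3.** *Let $0<d_1<d_2\le D<\tilde D$ and $0<\rho<\frac12\log(\tilde D/D)$, and let $l$ be sufficiently large. If $N\le\rho M$, then for any $2^N$ quantizers $\{Q_b\}$ there is a stationary ergodic process with values in $J$, whose $l$th order marginal is a PDF $P$ with*

$$d_1<D_l(R,P)<d_2\qquad\text{and}\qquad\Delta(P,Q_b)>D\quad\text{for every }b. \tag{11}$$

This contains [5, Theorem 5]. For $N<2^{(R-\delta)l}$, that theorem asks for a stationary ergodic process with $D_l(R,P)>2\epsilon$ and $\Delta(P,Q_{F(P)})>2D_l(R,P)-\epsilon$. The process must also satisfy $EX_1^2\le\sigma^2$ and a uniform decay condition on the tail $\frac1lE[\|X\|^2\,1\{\|X\|^2>B_0l\}]$, for constants $\sigma^2$ and $B_0$ chosen in terms of $R$ and $\epsilon$.

To obtain it, take $\sigma^2=B_0=B>2\pi e\,4^R\epsilon$, so that $\tilde D>4\epsilon$. Apply Theorem 3 with $D\in(4\epsilon,\tilde D)$, $d_1=2\epsilon$, and $d_2=D/2$. The process takes values in $J$, so the moment bound holds and the tail is zero.

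*Proof of Theorem 3.* We repeat the three steps with stationary processes, and then make the result ergodic.

**Step 1.** Put $m=\lfloor M/l\rfloor$ and $n=lm$, so that $n\le M$ and $n/M\to1$. Let $\mathcal C\subset\mathbb R^n$ consist of all concatenations of $m$ codewords of a single $Q_b$, together with their cyclic shifts. Then $|\mathcal C|\le n2^{\rho M+Rn}$. The closed balls of radius $\sqrt{nD}$ around these points cover at most a fraction

$$\left(n^{2/n}\,4^{\rho M/n+R}\cdot\frac{c_nD}{4B}\right)^{n/2}$$

of $J^n$. The expression in parentheses tends to $4^\rho D/\tilde D<1$. For large $l$, choose an uncovered point $(u_1,\dots,u_n)\in J^n$, extend it periodically, and write $w_j=(u_{j+1},\dots,u_{j+l})$. Since $\mathcal C$ is closed under cyclic shifts,

$$\sum_{i=0}^{m-1}\|w_{j+il}-Q_b(w_{j+il})\|^2>nD\qquad\text{for all }j\text{ and }b .$$

Let $\Theta$ be uniform on $\{0,\dots,n-1\}$. Averaging over $j$ gives

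$$\frac1lE\|w_\Theta-Q_b(w_\Theta)\|^2>D\qquad\text{for every }b .$$

This replaces (7), since $w_\Theta$ takes at most $n\le M$ values.

**Step 2.** Let $\{V_k\}$ be i.i.d., uniform on $J$, and independent of $\Theta$. Let $\mu_1$ be its law, and let $\mu_0$ be the law of $\{(1-s)u_{k+\Theta}+sV_k\}$. Both are stationary and $J$-valued, and all their finite-dimensional marginals have densities. Call their $l$th order marginals $P_1$ and $P_0$, respectively.

For small $s$, (8) holds with $d=(d_1+d_2)/2$, by the same argument with $w_\Theta$ in place of $u_I$. Next put $D'=(D+\tilde D)/2$. Any $M$ balls of radius $\sqrt{lD'}$ cover at most a fraction $[4^Rc_lD'/(4B)]^{l/2}$ of $J^l$. The bracket tends to $D'/\tilde D<1$, so $D_l(R,P_1)>D$ for large $l$, as in (9).

**Step 3.** The interpolation is unchanged. It yields a stationary mixture $\mu=(1-t)\mu_0+t\mu_1$ whose marginal $P_t$ satisfies (4), and hence (11).

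**Step 4: ergodicity.** We use the standard device of restarting the process at rare random times. (Restarts also appear in the construction of [5].) Let $(\beta_k,Y^{(k)})$, $k\in\mathbb Z$, be i.i.d. pairs. Here $\beta_k$ is a bit equal to 1 with probability $\alpha\in(0,1)$, and $Y^{(k)}$ is an entire path with law $\mu$, independent of $\beta_k$. Define

$$\tau(k)=\max\{j\le k:\ \beta_j=1\},\qquad X_k=Y^{(\tau(k))}_{k-\tau(k)} .$$

The process $\{X_k\}$ is obtained from an i.i.d. sequence by a measurable map that commutes with the shift. It is therefore stationary and ergodic.

Given all the $\beta_k$, the vector $(X_1,\dots,X_l)$ is a concatenation of independent segments of $\mu$-paths, so it has a density on $J^l$. When $\beta_2=\dots=\beta_l=0$ there is just one segment, and its law is $P_t$ by stationarity. The marginal of $\{X_k\}$ thus has the form

$$P=(1-\gamma)P_t+\gamma P',\qquad\gamma=1-(1-\alpha)^{l-1},\qquad P'\in\mathcal P_l .$$

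It follows that $\Delta(P,Q_b)\ge(1-\gamma)\Delta(P_t,Q_b)$. The argument for (10) applies to any two members of $\mathcal P_l$, and gives $|D_l(R,P)-D_l(R,P_t)|\le4B\gamma$. The finitely many strict inequalities (11) therefore hold for $P$ when $\alpha$ is small enough. □

## Appendix

*Proof of eq. (6), and sharpness of the range of $\epsilon$.*

Here, and nowhere else, we use the covering theorem of Rogers [7]: for fixed $T>1$, a ball of radius $T$ in $\mathbb R^l$ can be covered by $T^l2^{o(l)}$ unit balls as $l\to\infty$. By volume, at least $T^l$ are needed. Hence

$$\lim_{l\to\infty}\frac1l\log K_l(\epsilon)=\frac12\log\frac B\epsilon\qquad\text{for }0<\epsilon<B. \tag{A.1}$$

Let $0<\epsilon<D^*$. By (A.1), $K_l(\epsilon)>M$ for large $l$, and (3) gives the upper bound in (6).

For the lower bound, take any positive $\rho<\frac12\log(D^*/\epsilon)=\frac12\log(B/\epsilon)-R$. Choose $D>\epsilon$ so close to $\epsilon$ that $\rho<\frac12\log(D^*/D)$. Theorem 2 with $d=D-\epsilon$ shows that, for large $l$, (2) fails whenever $N\le\rho lM$. Thus $N_l(R,\epsilon)>\rho lM$, which proves (6).

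Finally, suppose that $2\epsilon>D^*$. Then $K_l(2\epsilon)\le M$ for large $l$, by (A.1) if $2\epsilon<B$ and trivially otherwise. A single quantizer then has distortion at most $2\epsilon$ on every source in $\mathcal P_l$. If every $Q_b$ is this quantizer, no source satisfies (5). So the condition $\epsilon<D^*/2$ in the corollary cannot be relaxed, except possibly at the endpoint. □
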